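# The price of staging: worst-case amplification of link errors in prescribed-time zero-gradient-sum optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time zero-gradient-sum algorithms reach the minimizer by a deadline through unbounded gains, arranged in one stage or in several. This paper asks how strongly the arrangement can amplify errors of size $\varepsilon$ in the exchanged states. For $N$ agents with condition number $\kappa$, every arrangement that keeps the network persistently connected is shown to have terminal error at most $\varepsilon(\sum_{m<N}m^2\kappa^m)^{1/2}$, in any dimension. The exponential growth is real. For planar quadratic objectives, one constant bias on one link can be amplified exponentially in $N$ for every $\kappa>1$, and by $(\sqrt\kappa/9)^{N-2}$ for $\kappa\ge66$. The amplification is polynomial when the stages are few, and for small errors when the Hessians at the minimizer commute. A case study illustrates the separation.

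## I. Introduction

Zero-gradient-sum (ZGS) algorithms minimize a sum of private convex functions by driving the agents to agreement while the local gradients sum to zero [1]. Their gossip precursor is pairwise equalizing [2]. Later versions allow event-triggered communication [3], switching topologies [4], and arbitrary initial states through an integral sliding manifold [5].

Time-varying scaling functions [6] make such flows converge by a chosen deadline. Zhou, Wei, Cao and Liu [7] classified the resulting algorithms as multi-stage or single-stage, according to whether several scaling functions act in succession or one acts alone. They gave a ZGS algorithm of each type. With exact communication, the choice between the types is largely one of convenience. However, the unbounded gains also multiply communication errors, and prescribed-time feedback can be very sensitive to measurement noise [8].

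This paper determines how much robustness can be lost through the choice of stages. Two observations motivate the question.

1) Different links may use different scaling functions, in any order and any number of times. There is then no spectral gap to play against the errors, and it is not evident that the states remain bounded.
2) For averaging, the ordering of scalar states gives strong control over switching [9], [10]. ZGS agents multiply their inputs by different inverse Hessians, which destroys this ordering from dimension two on.

The paper makes three contributions.

1) *A bound for all schedules:* An explicit error bound is proved for nonlinear objectives. It does not depend on the gains, the graph or the dimension (Theorem 1). It also identifies the schedules that converge by the deadline (Corollary 1).
2) *Exponential amplification:* With $K$ stages the error grows at most like $\sqrt K$ (Theorem 2). A planar construction shows that the exponent $1/2$ is optimal and that the growth can continue up to $(c\sqrt\kappa)^{N-2}$ (Theorem 3). The exponential base in Theorem 1 is therefore correct up to an absolute constant.
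3) *The source of the amplification:* If the Hessians at the minimizer commute, as in every scalar problem, small errors are amplified only polynomially (Theorem 4).

Section II collects the tools and states the problem. Section III contains the results and proofs. Section IV evaluates the construction on an example, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\preceq$ is the semidefinite order. Bold letters stack the agents' vectors, and $\boldsymbol x^*=\mathbf 1_N\otimes x^*$. The standard basis vectors are $e_1,e_2,\dots$.

## II. Preliminaries

### A. Prescribed-time stability

The deadline is $t_f=t_0+T$. The interval $[t_0,t_f)$ is divided into *stages* $[t_l,t_{l+1})$, which are finitely many or accumulate only at $t_f$. The scaling function of a stage [6] is
$$\varrho(t)=\Big(\frac{t_{l+1}-t_l}{t_{l+1}-t}\Big)^h,\qquad h>0 .$$
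The gain $\dot\varrho/\varrho$ has infinite integral over its stage.

A function is called *regular* if it is continuous on $[t_0,t_f)$ and locally absolutely continuous on each stage. Differential relations are understood almost everywhere. A regular function with nonpositive derivative is nonincreasing.

**Lemma 1.** Let $W_P$ be finitely many regular functions whose maximum $W$ is bounded below. Let $\eta>0$, let $\theta\ge0$ be integrable on $[t_0,t_f)$, and let $\beta_P\ge0$ be measurable. Suppose that
$$\dot W_P\le\theta-\beta_P\quad\text{whenever }W_P\ge W-\eta .$$
Then there are $P$ and $t'<t_f$ such that $\int_{t'}^{t_f}\beta_P<\infty$ and $W-W_P\to0$ as $t\to t_f$.

*Proof.* Adding $\int_t^{t_f}\theta$ to every $W_P$ reduces the claim to $\theta=0$. Almost everywhere, $\dot W=\dot W_P$ for each maximizing $P$. Hence $W$ decreases to a limit $W_\infty$.

Choose $t'$ with $W(t')\le W_\infty+\eta/2$. On $[t',t_f)$, each function $\max\{W_P,W_\infty-\eta/2\}$ has nonpositive derivative. Some $P$ is maximizing at times arbitrarily close to $t_f$. For this $P$, monotonicity gives $W_\infty\le W_P\le W$ throughout $[t',t_f)$. Thus $W-W_P\to0$, and integrating $\dot W_P\le-\beta_P$ gives the finite integral. ∎

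### B. Graph theory

The network is an undirected graph $(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$ and $N\ge2$. For a partition $P$ of $\mathcal V$, let $\partial P$ be the set of links joining different blocks.

**Lemma 2** [11]**.** The second Laplacian eigenvalue of a connected unweighted graph on $m\ge2$ nodes is at least $2(1-\cos(\pi/m))\ge4/m^2$. Hence, with $\bar x$ the average of the node vectors,
$$\sum_i\|x_i-\bar x\|^2\le\frac{m^2}{4}\sum_{\text{links }\{i,j\}}\|x_i-x_j\|^2 .$$

### C. Convex analysis

Let $f_i:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, with
$$\gamma I\preceq\nabla^2f_i\preceq\Gamma I,\qquad\gamma>0,\qquad\kappa:=\Gamma/\gamma. \tag{1}$$
Write $B_g(z,x)=g(z)-g(x)-\nabla g(x)^\top(z-x)$ for the Bregman divergence. For nonempty $S\subseteq\mathcal V$, put $f_S=\sum_{i\in S}f_i$. Then
$$\tfrac\gamma2|S|\,\|z-x\|^2\le B_{f_S}(z,x)\le\tfrac\Gamma2|S|\,\|z-x\|^2, \tag{2}$$
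and, for fixed $z$,
$$\tfrac{d}{dt}B_g(z,x(t))=(x-z)^\top\tfrac d{dt}\nabla g(x). \tag{3}$$

Given $\boldsymbol x$, define the *center* $z_S$ and the *dispersion* $D_S$ by
$$\nabla f_S(z_S)=\sum_{i\in S}\nabla f_i(x_i),\qquad D_S=\sum_{i\in S}B_{f_i}(z_S,x_i).$$
The center is a $C^1$ function of $\boldsymbol x$, since $\nabla f_S$ is a $C^1$ diffeomorphism. The first identity below is the standard within/between-cluster decomposition (cf. [12]).

**Lemma 3.** The following statements hold.

1) For all $z$, $\ \sum_{i\in S}B_{f_i}(z,x_i)=D_S+B_{f_S}(z,z_S)$.
2) If $i\in S$ and $|S|\ge2$, then $D_S-D_{S\setminus\{i\}}\ge\frac\gamma2\|x_i-z_S\|^2$.
3) If $S,R$ are disjoint, of sizes $p,q$, then $D_{S\cup R}-D_S-D_R\le\frac\Gamma2\frac{pq}{p+q}\|z_S-z_R\|^2$.

*Proof.* The left side of 1) minus $D_S$ equals $f_S(z)-f_S(z_S)-\sum_{i\in S}\nabla f_i(x_i)^\top(z-z_S)$, which is $B_{f_S}(z,z_S)$. In particular, $D_S=\min_z\sum_{i\in S}B_{f_i}(z,x_i)$.

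It follows that $D_S\ge B_{f_i}(z_S,x_i)+D_{S\setminus\{i\}}$, and (2) gives 2). For 3), test the minimum defining $D_{S\cup R}$ at $z=(pz_S+qz_R)/(p+q)$, and apply 1) and (2) to $S$ and to $R$. ∎

### D. Problem formulation

The agents seek $x^*=\arg\min_x\sum_if_i(x)$. On link $\{i,j\}$, agent $i$ obtains $x_i-x_j+\nu_{ij}(t)$ in place of $x_i-x_j$.

**Assumption 1.** The local objectives satisfy (1).

**Assumption 2.** The link errors are measurable, with $\nu_{ji}=-\nu_{ij}$ and $\|\nu_{ij}\|\le\varepsilon$.

Assumption 2 holds when both ends use broadcast values $\hat x_i-\hat x_j$ with $\|\hat x_i-x_i\|\le\varepsilon/2$, as in quantized and event-triggered schemes. It also holds when they share one relative measurement.

## III. Main Results

### A. Multi/single-stage structure with link errors

Consider the sliding-manifold ZGS algorithm of [7], with a separate gain for each agent and each link:
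$$\begin{aligned}
\dot x_i&=-\big(\nabla^2f_i(x_i)\big)^{-1}\big(\alpha_i(t)s_i+\dot\phi_i\big),\\
\dot\phi_i&=\sum\nolimits_j\beta_{ij}(t)(x_i-x_j+\nu_{ij}),\qquad\phi_i(t_0)=0,\\
s_i&=\nabla f_i(x_i)+\phi_i .
\end{aligned} \tag{4}$$

**Definition 1.** A *schedule* consists of gains $\alpha_i\ge0$ and $\beta_{ij}=\beta_{ji}\ge0$ that are locally integrable on each stage, with $\beta_{ij}=0$ off $\mathcal E$. A link is *persistent* if $\int_t^{t_f}\beta_{ij}=\infty$ for all $t<t_f$. The schedule is *admissible* if the persistent links connect all agents and $\int_{t_0}^{t_f}\alpha_i=\infty$ for all $i$.

On a connected graph with weights $a_{ij}$, both algorithms of [7] are admissible schedules:

- **Multi-stage:** $\alpha_i=k_1+\dot\varrho_1/\varrho_1$ and $\beta_{ij}=ck_2a_{ij}\dot\varrho_2/\varrho_2$, where $\varrho_1,\varrho_2$ act on successive stages.
- **Single-stage:** $\alpha_i=k_1k_2\dot\varrho_1/\varrho_1$ and $\beta_{ij}=ck_1a_{ij}\dot\varrho_1/\varrho_1$.

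A *trajectory* is a regular solution of (4). Along it $\dot s_i=-\alpha_is_i$, and antisymmetry gives $\sum_i\phi_i=0$. Therefore
$$\tfrac d{dt}\nabla f_i(x_i)=\dot s_i-\sum\nolimits_j\beta_{ij}(x_i-x_j+\nu_{ij}), \tag{5}$$
$$s_i(t)=e^{-\int_{t_0}^t\alpha_i}s_i(t_0),\qquad\int_{t_0}^{t_f}\|\dot s_i\|\le\|s_i(t_0)\|,\qquad\sum_i\nabla f_i(x_i)=\sum_is_i. \tag{6}$$

In the variables $\nabla f_i(x_i)$, equation (5) is globally Lipschitz at each time. A unique trajectory thus exists whenever the link gains are locally integrable on $[t_0,t_f)$. The upper bounds below hold for every trajectory, so the errors may also be generated by feedback.

**Remark 1.** Antisymmetry cannot be dropped. For $N=2$ and a constant $\nu_{12}=\nu_{21}\ne0$, the sum $\phi_1+\phi_2=2\nu_{12}\int\beta_{12}$ diverges, and so does the state.

### B. Research status

Without link errors, persistent connectivity is known to suffice for continuous-time consensus [9] and for scalar pairwise equalizing [2]. Error bounds for quantized averaging assume uniform connectivity [10]. Robustness to additive disturbances, which are not multiplied by the link gains, is studied in [13].

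The closest schedule-independent results concern projections. For quadratic objectives and constant biases, a completed stage on one link is an orthogonal projection onto an affine subspace, in the Hessian metric. Meshulam [14], building on [15], proved that orbits of finitely many such projections are bounded. Reem and Censor [16] study perturbed and averaged variants.

Bauschke and Tung [17], using estimates of Güntürk and Thao [18], obtain a constant by induction on the number $\ell$ of subspaces, here the number of links. It grows at least like $\kappa_*^{\ell(\ell-1)}$ for a regularity constant $\kappa_*>1$. These projection theorems do not cover nonquadratic objectives, and they leave open whether the amplification in a network is polynomial.

### C. An error bound for every schedule

Set
$$G=\Big(\sum_{m=1}^{N-1}m^2\kappa^m\Big)^{1/2}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold.

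1) For every schedule and every $t<t_f$,
$$\|\boldsymbol x(t)-\boldsymbol x^*\|\le\sqrt{\kappa\|\boldsymbol x(t_0)-\boldsymbol x^*\|^2+G^2\varepsilon^2}+\frac1\gamma\sum_i\|s_i(t_0)\| .$$
2) For every admissible schedule,
$$\limsup_{t\to t_f}\|\boldsymbol x(t)-\boldsymbol x^*\|\le G\,\limsup_{t\to t_f}\max_{i,j}\|\nu_{ij}(t)\| .$$

*Proof.* It suffices to treat $\varepsilon>0$. The usual ZGS Lyapunov function [1] is $V=\sum_iB_{f_i}(x^*,x_i)$. It can increase when two agents closer than $\varepsilon$ interact. It will be replaced by a function that does not register such interactions.

*Step 1: the Lyapunov function.* Put
$$r_m=\varepsilon(m-1)\kappa^{(m-1)/2},\qquad b_p=\frac\gamma2\sum_{m=1}^pr_m^2 .$$
Then $b_1=0$ and $b_N=\gamma G^2\varepsilon^2/2$. For each partition $P$ of $\mathcal V$, define
$$W_P=\sum_{S\in P}\big(B_{f_S}(x^*,z_S)+b_{|S|}\big)=V+\sum_{S\in P}\big(b_{|S|}-D_S\big). \tag{7}$$
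The two expressions agree by Lemma 3. Let $W=\max_PW_P$.

The partition into singletons gives $W\ge V$, and the one-block partition gives $W\ge b_N>0$. Since $r_m$ increases, $\sum_{S\in P}b_{|S|}\le b_N$. Consequently
$$\tfrac\gamma2\|\boldsymbol x-\boldsymbol x^*\|^2\le W\le\tfrac\Gamma2\|\boldsymbol x-\boldsymbol x^*\|^2+b_N. \tag{8}$$

*Step 2: nearly maximizing partitions have separated blocks.* Suppose that $W_P\ge W-\eta$. Take distinct blocks $S,R\in P$ of sizes $p\ge q$, and agents $i\in S$, $j\in R$.

If $p\ge2$, compare $P$ with the partition in which $i$ is split off. By (7), $D_S-D_{S\setminus\{i\}}\le b_p-b_{p-1}+\eta$. The same argument applies to $j$, so Lemma 3 gives
$$\|x_i-z_S\|^2\le r_p^2+2\eta/\gamma,\qquad\|x_j-z_R\|^2\le r_q^2+2\eta/\gamma. \tag{9}$$
For singleton blocks these inequalities are trivial.

Next compare $P$ with the partition in which $S$ and $R$ are merged. This gives $D_{S\cup R}-D_S-D_R\ge b_{p+q}-b_p-b_q-\eta$. Moreover,
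$$\begin{aligned}
b_{p+q}-b_p-b_q&=\frac\gamma2\sum_{m=1}^q(r_{p+m}^2-r_m^2)\\
&\ge\frac\gamma2\varepsilon^2\kappa^p\sum_{m=1}^qp(p+2m-2)=\frac\gamma2\varepsilon^2\kappa^p\,pq(p+q-1).
\end{aligned}$$
Lemma 3 now yields
$$\|z_S-z_R\|^2\ge\varepsilon^2\kappa^{p-1}(p+q)(p+q-1)-4\eta/\Gamma. \tag{10}$$

On the other hand, $(r_p+r_q+\varepsilon)^2\le\varepsilon^2\kappa^{p-1}(p+q-1)^2$, which is strictly smaller than the main term of (10). There are finitely many pairs $(p,q)$. By (9) and (10), one can therefore fix $\eta,c>0$, independent of the state, such that
$$\|z_S-z_R\|\ge\|x_i-z_S\|+\|x_j-z_R\|+\varepsilon+\sqrt c .$$
The Cauchy–Schwarz inequality then gives
$$(z_S-z_R)^\top(x_i-x_j+\nu_{ij})\ge c. \tag{11}$$

*Step 3: differentiation.* Let $S(i)$ be the block containing $i$. By (3), (5) and antisymmetry, the links inside a block cancel:
$$\dot W_P=\sum_i(z_{S(i)}-x^*)^\top\dot s_i-\sum_{\{i,j\}\in\partial P}\beta_{ij}(z_{S(i)}-z_{S(j)})^\top(x_i-x_j+\nu_{ij}).$$
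By (2) and (7), $\sum_i\|z_{S(i)}-x^*\|^2\le2W/\gamma$. Together with (11), this gives
$$\dot W_P\le\sqrt{2W/\gamma}\,\|\dot{\boldsymbol s}\|-c\sum_{\{i,j\}\in\partial P}\beta_{ij}\quad\text{whenever }W_P\ge W-\eta. \tag{12}$$
Taking a maximizing $P$ shows that $\frac d{dt}\sqrt{2W/\gamma}\le\|\dot{\boldsymbol s}\|/\gamma$. Integration, with (6) and (8), proves 1). It also shows that $W$ is bounded.

*Step 4: the deadline.* Apply Lemma 1 to (12), with $\theta=(\sup\sqrt{2W/\gamma})\|\dot{\boldsymbol s}\|$. It gives a partition $P$ such that $W-W_P\to0$ and $\partial P$ contains no persistent link. For an admissible schedule, this forces $P=\{\mathcal V\}$.

By (6), $\nabla f_{\mathcal V}(z_{\mathcal V})=\sum_is_i\to0$, so $z_{\mathcal V}\to x^*$. Hence $W\to b_N$, and (8) gives $\limsup\|\boldsymbol x-\boldsymbol x^*\|\le G\varepsilon$.

The argument can be started at any later time. Thus $\varepsilon$ may be replaced by any number exceeding $\limsup\max_{i,j}\|\nu_{ij}\|$, which proves 2). ∎

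**Corollary 1.** Under an admissible schedule, $\boldsymbol x(t)\to\boldsymbol x^*$ as $t\to t_f$ whenever the link errors tend to zero, however slowly. Conversely, suppose that the link gains are locally integrable on $[t_0,t_f)$. If the error-free algorithm converges for all objectives satisfying (1) and all initial states, then the schedule is admissible.

*Proof.* The first claim follows from Theorem 1. For the converse, suppose first that $\int\alpha_i<\infty$. Take every $f_j=\frac\gamma2\|x\|^2$, and let only $x_i(t_0)$ be nonzero. By (6), $\sum_jx_j$ does not tend to zero.

Suppose next that no persistent link leaves some proper nonempty set $S$. Take $f_j=\frac\gamma2\|x-x_j(t_0)\|^2$, so that $\gamma\dot x_i=\sum_j\beta_{ij}(x_j-x_i)$. Choose $t'$ such that the gains of the links leaving $S$ have total integral below $\gamma/2$ on $[t',t_f)$. Solving this linear system backward gives initial states for which $x_i(t')=e_1$ on $S$ and $x_i(t')=0$ elsewhere.

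Afterwards all states remain in the segment $[0,e_1]$. The sums of the states over $S$ and over its complement each change by at most a constant smaller than $1/2$. The two groups therefore have no common limit. ∎

**Remark 2.** Corollary 1 contains the convergence of both algorithms of [7]. It does not use the inequality $(\boldsymbol x-\boldsymbol x^*)^\top(L\otimes I)(\boldsymbol x-\boldsymbol x^*)\ge\lambda_2(L)\|\boldsymbol x-\boldsymbol x^*\|^2$ for the Laplacian $L$. That inequality appears in the single-stage proof in the arXiv version of [7] and fails in the consensus direction.

**Remark 3.** For $\kappa=1$, the constant $G$ is sharp within a factor of two. On a path with the same bias on every link, a single stage ends with $\|\boldsymbol x-\boldsymbol x^*\|^2=\varepsilon^2N(N^2-1)/12\ge G^2\varepsilon^2/4$.

### D. Amplification by multi-stage schedules

A *$K$-stage schedule* has $K$ stages. In each of them, the links of some subset of $\mathcal E$ share one gain and the other links are off. Throughout this subsection $\boldsymbol s(t_0)=0$, which is the classical initialization at the local minimizers.

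**Theorem 2.** Under Assumptions 1 and 2, every $K$-stage schedule with $\boldsymbol s(t_0)=0$ satisfies
$$\|\boldsymbol x(t)-\boldsymbol x^*\|^2\le\kappa\|\boldsymbol x(t_0)-\boldsymbol x^*\|^2+\tfrac14K\kappa N^2|\mathcal E|\,\varepsilon^2 .$$

*Proof.* Fix a stage with gain $\mu$ and a connected component $S$ of its active graph. Let $\ell_S$ be the number of active links in $S$, and let $q$ be the sum of $\|x_i-x_j\|^2$ over them. By (5), $z_S$ is constant during the stage, and (3) gives
$$\dot D_S\le-\mu\big(q-\varepsilon\sqrt{\ell_Sq}\big).$$

Testing the minimum defining $D_S$ at the average state and using Lemma 2 gives $D_S\le\Gamma N^2q/8$. Hence $D_S$ cannot increase while it exceeds $\Gamma N^2\ell_S\varepsilon^2/8$. Since $V=\sum_S\big(D_S+B_{f_S}(x^*,z_S)\big)$, the function $V$ rises by at most $\Gamma N^2|\mathcal E|\varepsilon^2/8$ per stage. The claim follows from (2). ∎

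The lower bounds use the following setting.

- The links are $\{k-1,k\}$ and $\{k-2,k\}$, so all degrees are at most four.
- The objectives are $f_k(x)=\frac12x^\top H_kx$ on $\mathbb R^2$, and all agents start at $x^*=0$.
- Link $\{1,3\}$ has a constant bias $\nu_{13}=-\nu_{31}=\nu$ with $\|\nu\|=\varepsilon$. All other links are exact.

**Theorem 3.** In this setting one can choose $\nu$, Hessians satisfying (1) with ratio $\kappa$, and a $K$-stage schedule with gains $\dot\varrho/\varrho$, so that the final state satisfies the following.

1) If $\kappa\ge66$ and $N\ge3$, then $K\le(2\kappa\ln\kappa)^{N-2}$ and
$$\|\boldsymbol x-\boldsymbol x^*\|\ge\varepsilon\Big(\frac{\kappa-1}{4\sqrt\kappa}-1\Big)^{N-2}\ge\varepsilon\Big(\frac{\sqrt\kappa}9\Big)^{N-2}.$$
2) If $\kappa>1$ and $N\ge4$, then, with $\delta=\frac{\kappa-1}{\kappa+1}$ and a constant $c_\kappa>0$,
$$\|\boldsymbol x-\boldsymbol x^*\|\ge c_\kappa\,\varepsilon\,N^{-3}\big(1+\delta^2/2\big)^{N/8}.$$

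In both cases there is also an admissible schedule for which $\limsup_{t\to t_f}\|\boldsymbol x-\boldsymbol x^*\|$ obeys the same lower bound.

*Proof.* The first $k-1$ agents will produce a displacement repeatedly until agent $k$ has acquired it. An exchange between two agents with different Hessians then enlarges it. Recursions on the number of agents are familiar from lower bounds for agreement systems [19].

*Step 1: moves.* Put $M_k=H_1+\dots+H_k$. In the time variable $\ln\varrho$, a stage is a time-invariant linear flow run for infinite time. Two kinds of stage are used.

- The move $[i,j]$ activates one link. It preserves $H_ix_i+H_jx_j$ and ends with $x_i-x_j+\nu_{ij}=0$.
- The move $\mathsf C_k$ activates the exact links $\{1,2\},\dots,\{k-1,k\}$. It brings agents $1,\dots,k$ to their center $M_k^{-1}\sum_{i\le k}H_ix_i$.

A *$k$-word* is a finite, possibly empty, sequence of moves among agents $1,\dots,k$, executed from left to right. It preserves their center and commutes with common translations of their states. Words are started at $\boldsymbol x=0$ unless stated otherwise.

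*Step 2: adding an agent.* Let $k\ge4$ and $j\in\{k-1,k-2\}$. Let the $(k-1)$-word $w$ leave agent $k-1$ at $v$, and let the $(k-1)$-word $w'$ leave agent $j$ at $v'$. Consider
$$\big(\mathsf C_{k-1}\;w\;[k-1,k]\big)^J\ \ \mathsf C_{k-1}\;w'\;[j,k]. \tag{13}$$

Let $z$ be the center of the first $k-1$ agents, and put $g=x_k-z$. Since $M_{k-1}z+H_kx_k=0$,
$$z=-M_k^{-1}H_kg,\qquad x_k=(I-M_k^{-1}H_k)g. \tag{14}$$

In each of the $J$ cycles, $\mathsf C_{k-1}w$ puts agent $k-1$ at $z+v$. The move $[k-1,k]$ then transfers $\Lambda(g-v)$ from $H_kx_k$ to $H_{k-1}x_{k-1}$, where $\Lambda=(H_k^{-1}+H_{k-1}^{-1})^{-1}$. Thus each cycle multiplies $g-v$ by $I-F\Lambda$, where $F=H_k^{-1}+M_{k-1}^{-1}$.

Now $\Lambda^{-1}/(1+\kappa)\preceq H_k^{-1}\preceq F\preceq\Lambda^{-1}$. The symmetric matrix $I-\Lambda^{1/2}F\Lambda^{1/2}$ therefore has spectrum in $[0,\kappa/(1+\kappa)]$. The condition number of $\Lambda$ is at most $\kappa$, and initially $g=0$. After $J$ cycles,
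$$\|g-v\|\le\sqrt\kappa\,e^{-J/(1+\kappa)}\|v\|. \tag{15}$$

The last part of (13) puts agent $j$ at $z+v'$ and equalizes it with agent $k$, which is at $z+g$. By (14), the final state of agent $k$ is
$$(Q-M_k^{-1}H_k)g+(I-Q)v',\qquad Q=(H_j+H_k)^{-1}H_k, \tag{16}$$
where $g$ is the value in (15).

*Step 3: proof of 1).* Let $\tau=\frac{\kappa-1}{2\sqrt\kappa}\ge4$ and $d=1+2\tau^2$. Take $H_k$ periodic in $k$ with period four:
$$H_1=\begin{pmatrix}d&\tau\\\tau&1\end{pmatrix},\quad H_2=\begin{pmatrix}1&-\tau\\-\tau&d\end{pmatrix},\quad H_3=\begin{pmatrix}d&-\tau\\-\tau&1\end{pmatrix},\quad H_4=\begin{pmatrix}1&\tau\\\tau&d\end{pmatrix}. \tag{17}$$
Each has eigenvalues $1+\tau^2\pm\tau\sqrt{1+\tau^2}$, whose ratio is $\kappa$.

With $\nu=\varepsilon e_1$, the word $w_3=[1,3]$ leaves agent 3 at
$$v_3=(H_1+H_3)^{-1}H_1\nu=\tfrac\varepsilon2(1,\tau)^\top .$$
Define $w_k$ by (13), with $w=w_{k-1}$, $w'$ empty, $j=k-2$ and $J=\lceil(1+\kappa)\ln(4\kappa)\rceil$. Let $v_k$ be the final state of agent $k$.

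For odd $k$,
$$Q=\frac12\begin{pmatrix}1&\pm\tau/d\\\pm\tau&1\end{pmatrix}.$$
Since $H_1+H_2=H_3+H_4=(d+1)I$, the matrix $M_k$ commutes with $H_k$. Hence $M_k^{-1}H_k$ is symmetric with spectrum in $[0,1]$, and
$$Q-M_k^{-1}H_k=\pm\tfrac\tau2e_2e_1^\top+E_k,\qquad\|E_k\|\le\tfrac12+\tfrac\tau{2d}\le\tfrac9{16}.$$

This matrix has norm at most $\tau\le\sqrt\kappa/2$. By (15), replacing $g$ with $v_{k-1}$ in (16) changes the result by at most $\|v_{k-1}\|/8$. Therefore
$$v_k=\pm\tfrac\tau2(e_1^\top v_{k-1})e_2+\rho_k,\qquad\|\rho_k\|\le\tfrac{11}{16}\|v_{k-1}\|. \tag{18}$$
For even $k$, the same holds with the two coordinates exchanged.

Let $p_k=|e_2^\top v_k|$ for odd $k$ and $p_k=|e_1^\top v_k|$ for even $k$. Suppose that $\|v_{k-1}\|\le\sqrt2\,p_{k-1}$, as is true for $v_3$. Then $\|\rho_k\|\le p_{k-1}$, so (18) gives
$$p_k\ge(\tau/2-1)p_{k-1}\ge p_{k-1}.$$
The other coordinate of $v_k$ has modulus at most $p_{k-1}$. Thus $\|v_k\|\le\sqrt2\,p_k$, and induction gives $p_N\ge\varepsilon(\tau/2-1)^{N-2}$. Also $\tau/2-1\ge\tau/4\ge\sqrt\kappa/9$.

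The word lengths satisfy $K_3=1$ and $K_k=J(K_{k-1}+2)+2$. Hence $K_k+3\le J(K_{k-1}+3)$ and $K_N\le J^{N-2}$. Finally, $J\le2\kappa\ln\kappa$ for $\kappa\ge66$.

*Step 4: proof of 2).* Let
$$Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H_k=I+\delta\Sigma_k,$$
where $\Sigma_k$ runs periodically through $Z,-Z,X,-X$. Let $\mathcal R_k$ be the closure of the set of final states of agent $k$ under $k$-words. Its width in direction $p$ is $\omega_k(p)=\sup_{v,v'\in\mathcal R_k}p^\top(v-v')$.

For even $k$, $M_k=kI$ and $H_{k-1}+H_k=2I$. Letting $J\to\infty$ in (16), with $j=k-1$, gives
$$\mathcal R_k\supseteq\big(\tfrac12-\tfrac1k\big)H_k\mathcal R_{k-1}+\tfrac12H_{k-1}\mathcal R_{k-1}\qquad(k\ge4\text{ even}). \tag{19}$$
Stopping (13) after the cycles and using (14) gives
$$\mathcal R_{k-1}\supseteq(I-M_{k-1}^{-1}H_{k-1})\mathcal R_{k-2}\qquad(k\ge6\text{ even}). \tag{20}$$
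Here $M_{k-1}=(k-2)I+H_{k-1}$, so $M_{k-1}^{-1}H_{k-1}$ is symmetric with norm at most $2/k$.

Suppose that $\omega_{k-2}\ge a\psi$, where $a>0$ and $\psi$ is a norm with $\|p\|\le\psi(p)\le\sqrt2\|p\|$. Then (20) gives
$$\omega_{k-1}\ge a(1-3/k)\psi\ge a(1-2/k)^2\psi .$$
Inserting this in (19) gives
$$\omega_k(p)\ge a\Big(\frac{k-2}k\Big)^3\cdot\frac12\sum_\pm\psi\big((I\pm\delta\Sigma_k)p\big). \tag{21}$$

For $\Sigma\in\{Z,X\}$, define the norm $\psi_\Sigma(p)=\frac12\sum_\pm\|(I\pm\delta\Sigma)p\|$. Let $p=(\cos\vartheta,\sin\vartheta)^\top$, and let $u,u'$ be the components of $\Sigma p$ along $p$ and perpendicular to $p$. The two summands are the lengths of $(1+\delta u,\delta u')$ and $(1-\delta u,\delta u')$. By the triangle and Cauchy–Schwarz inequalities,
$$\sqrt{1+\delta^2u'^2}\le\psi_\Sigma(p)\le\sqrt{1+\delta^2}\le\sqrt2 .$$

Here $u'^2=\sin^22\vartheta$ for $Z$ and $u'^2=\cos^22\vartheta$ for $X$. Averaging inside the norm over either sign shows that, for all $p$,
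$$\frac12\sum_\pm\psi_Z\big((I\pm\delta X)p\big)\ge\max\{\psi_Z(p),\psi_X(p)\}\ge\sqrt{1+\delta^2/2}\,\|p\|. \tag{22}$$

Let $\Omega_m=\inf_{\|p\|=1}\omega_{4m}(p)$. For $m\ge2$, apply (21) at $k=4m-2$ with the Euclidean norm, and then at $k=4m$ with $\psi_Z$. By (22),
$$\Omega_m\ge\Big(\frac{m-1}m\Big)^3\sqrt{1+\delta^2/2}\;\Omega_{m-1}.$$

Choose the direction of $\nu$ so that $[1,3]$ leaves agent 3 at a positive multiple of $e_1$. By (19), $\mathcal R_4$ contains $0$ and nonzero multiples of $(1,\delta)^\top$ and $(1,-\delta)^\top$. Thus $\Omega_1\ge c'_\kappa\varepsilon$ for some $c'_\kappa>0$, and
$$\Omega_m\ge c'_\kappa\,\varepsilon\,m^{-3}(1+\delta^2/2)^{(m-1)/2}.$$
Some word leaves agent $4m$ at a distance from the origin of at least one third of the right side. Taking $m=\lfloor N/4\rfloor$ proves 2).

*Step 5: admissibility.* In either construction, appending $\mathsf C_N$ returns the state to $0$. Repeat the resulting word infinitely often, with stage lengths summing to $T$, and take $\alpha_i=1/(t_f-t)$. The path links are persistent, and the large error recurs arbitrarily close to $t_f$. ∎

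**Remark 4.** Let $A(N,\kappa)$ be the supremum of $\limsup\|\boldsymbol x-\boldsymbol x^*\|/\varepsilon$ over networks, objectives, errors and admissible schedules. In every dimension $n\ge2$, for $\kappa\ge66$ and $N\ge3$, Theorems 1 and 3 give
$$(\sqrt\kappa/9)^{N-2}\le A(N,\kappa)\le2N(\sqrt\kappa)^{N-1}.$$
As $\kappa\to\infty$, the ratio of the upper base to the sharper lower base in Theorem 3 tends to four.

**Remark 5.** Exponential amplification requires exponentially many stages, by Theorem 2. For large $\kappa$, the construction uses its stages almost optimally. Its error is at least $\varepsilon K^\chi$, where
$$\chi=\frac{\ln(\sqrt\kappa/9)}{\ln(2\kappa\ln\kappa)}\to\frac12 .$$
The factor $\sqrt K$ implied by Theorem 2 therefore cannot be replaced by a smaller fixed power of $K$. This remains true if the prefactor may be polynomial in $N$ and arbitrary in $\kappa$.

### E. Commuting Hessians

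**Theorem 4.** Let Assumptions 1 and 2 hold, and suppose that the matrices $H_i=\nabla^2f_i(x^*)$ commute. Then every admissible schedule satisfies
$$\limsup_{t\to t_f}\max_i\|x_i(t)-x^*\|\le\tfrac12\sqrt n\,\kappa(N-1)\varepsilon+o(\varepsilon)\qquad(\varepsilon\to0).$$
The remainder depends only on the objectives and vanishes for quadratic ones.

*Proof.* Put $\xi_i=H_i^{-1}(\nabla f_i(x_i)-\nabla f_i(x^*))$. Then $\xi_i=x_i-x^*+o(\|x_i-x^*\|)$, with no remainder in the quadratic case. By Theorem 1, $\|\boldsymbol x-\boldsymbol x^*\|\le2G\varepsilon$ near $t_f$. There, (5) reads
$$H_i\dot\xi_i=\dot s_i-\sum\nolimits_j\beta_{ij}(\xi_i-\xi_j+\tilde\nu_{ij}),$$
with antisymmetric errors of norm at most $\tilde\varepsilon=\varepsilon+o(\varepsilon)$.

Take a common unit eigenvector $u$, with $H_iu=m_iu$. Put $\zeta_i=u^\top\xi_i$ and $m_S=\sum_{i\in S}m_i$. Fix $\varepsilon'>\tilde\varepsilon$. In the spirit of the ordered partial sums of [9], define for all $S\subseteq\mathcal V$
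$$U_S=\sum_{i\in S}m_i\zeta_i-\frac{\varepsilon'}{2\gamma}m_S(m_{\mathcal V}-m_S),\qquad U=\max_SU_S\ge U_\emptyset=0 .$$

Suppose that $U_S\ge U-\eta$, $i\in S$ and $j\notin S$. Comparison with $S\setminus\{i\}$ and with $S\cup\{j\}$ gives
$$\zeta_i\ge\frac{\varepsilon'}{2\gamma}(m_{\mathcal V}-2m_S+m_i)-\frac\eta\gamma,\qquad\zeta_j\le\frac{\varepsilon'}{2\gamma}(m_{\mathcal V}-2m_S-m_j)+\frac\eta\gamma .$$
Hence $\zeta_i-\zeta_j\ge\varepsilon'-2\eta/\gamma$. Choose $\eta>0$ so that $c=\varepsilon'-2\eta/\gamma-\tilde\varepsilon>0$. For such $S$,
$$\dot U_S\le\sum_i\|\dot s_i\|-c\sum_{i\in S,\,j\notin S}\beta_{ij}.$$

By Lemma 1 and admissibility, $U-U_S\to0$ for $S=\emptyset$ or for $S=\mathcal V$. Since $U_{\mathcal V}=u^\top\sum_is_i\to0$, it follows that $U\to0$. Taking $S=\{i\}$ gives $\limsup\zeta_i\le\varepsilon'\kappa(N-1)/2$.

Apply this to $\pm u$ for each $u$ in a common orthonormal eigenbasis, and let $\varepsilon'\downarrow\tilde\varepsilon$. Returning from $\xi_i$ to $x_i-x^*$ costs $o(\varepsilon)$. ∎

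Table I places these results beside the closest earlier ones.

**Table I. Comparison with earlier results**

| Result | Objectives | Schedules | Link errors | Amplification |
|---|---|---|---|---|
| [7] | smooth, strongly convex | one or two stages | none | not considered |
| [2] | scalar, strictly convex | persistent gossip | none | not considered |
| [10] | averaging | uniformly connected | quantization | polynomial |
| [14], [17] | quadratic | single links, any order | constant | finite; exponent of bound quadratic in $\lvert\mathcal E\rvert$ |
| Theorem 1 | smooth, strongly convex | all admissible | bounded | at most $G$ |
| Theorem 3 | planar quadratic | constructed | one constant bias | exponential in $N$ for every $\kappa>1$ |
| Theorem 4 | commuting Hessians | all admissible | small | $O(\sqrt n\,\kappa N)$ per agent |

## IV. Case Study

Take the Hessians (17) with $\tau=5$, so that $d=51$ and $\kappa\approx102$, and let $\nu=\varepsilon e_1$. As $J\to\infty$, the states produced by the construction tend to
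$$v_k=\big((H_{k-2}+H_k)^{-1}-M_k^{-1}\big)H_kv_{k-1},\qquad v_3=\varepsilon(0.5,\,2.5)^\top .$$
Table II lists rounded values of this recursion. No numerical integration is involved.

For comparison, run a single stage on all links of the same network. It ends with $x_i-x_j=c_{ij}\nu$, where $c_{ij}$ is the potential difference caused by a unit current between nodes 1 and 3. These nodes are adjacent, so $|c_{ij}|\le1$. For even $N$, $M_N=\frac N2(\gamma+\Gamma)I$, and $x_i=M_N^{-1}\sum_jH_j(x_i-x_j)$ has norm at most $2\varepsilon$.

**Table II. Error of agent $N$ divided by $\varepsilon$**

| $N$ | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|
| Single stage, all links | $\le2$ | $\le2$ | $\le2$ | $\le2$ | $\le2$ |
| Multi-stage construction | 6.4 | 38 | 235 | 1440 | 8890 |
| Bound of Theorem 4 for commuting Hessians | 216 | 361 | 505 | 649 | 793 |

Two points can be read from the table.

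1) With the same objectives, network and bias, the choice of stages changes the error by more than three orders of magnitude at $N=12$.
2) At $N=10$ the error already exceeds the terminal error of every admissible schedule for commuting planar quadratics with the same condition number.

## V. Conclusions

This paper has quantified the effect of staging on the robustness of prescribed-time ZGS optimization. A maximum over partitions of the agents serves as a common Lyapunov function, and it bounds the effect of antisymmetric link errors under all schedules. From dimension two on, the worst-case amplification is exponential in the number of agents for every $\kappa>1$, with a base of order $\sqrt\kappa$. Amplifying small errors this much requires both very many stages and noncommuting Hessians.

The exact base remains open. For large $\kappa$ it lies between $(\frac14-o(1))\sqrt\kappa$ and $\sqrt\kappa$. As $\kappa\to1$, its excess over one lies between the orders $(\kappa-1)^2$ and $\kappa-1$.
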